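# Estimation of KL Divergence: A Short Proof of the Optimal Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kullback–Leibler divergence $D(P\|Q)$ between two unknown distributions on $k$ symbols is to be estimated from $m$ samples of $P$ and $n$ samples of $Q$, when the density ratio is at most $f(k)$. Bu, Zou, Liang and Veeravalli, and independently Han, Jiao and Weissman, found the minimax quadratic risk to be of order $(\frac{k}{m\log k}+\frac{kf(k)}{n\log k})^2+\frac{\log^2 f(k)}{m}+\frac{f(k)}{n}$. A short, self-contained proof is given. The upper bound is attained by one explicit formula applied to all symbols, with no threshold and no sample splitting. The priors for the lower bound are read off from one partial fraction expansion. Neither best polynomial approximation nor any result on entropy estimation is used, and the earlier upper limits on $m$ and $n$ are shown to be unnecessary.

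## I. Introduction

The Kullback–Leibler (KL) divergence is used to compare distributions in classification, anomaly detection and two-sample testing. In such tasks it must be estimated from data, often over an alphabet larger than the sample.

For distributions $P$ and $Q$ on $[k]\triangleq\{1,\dots,k\}$, let
$$D(P\|Q)=\sum_{i=1}^kP_i\log\frac{P_i}{Q_i}.$$
We observe $m$ i.i.d. samples from $P$ and, independently, $n$ i.i.d. samples from $Q$. Their histograms $M=(M_1,\dots,M_k)$ and $N=(N_1,\dots,N_k)$ are sufficient statistics. The pair $(P,Q)$ lies in
$$\mathcal M_{k,f(k)}\triangleq\{(P,Q):P_i\le f(k)Q_i\text{ for all }i\in[k]\},$$
and the quantity of interest is the minimax quadratic risk
$$R^*(k,m,n,f(k))\triangleq\inf_{\hat D}\sup_{(P,Q)\in\mathcal M_{k,f(k)}}\mathbb E\big[(\hat D(M,N)-D(P\|Q))^2\big].$$

### A. Notations

Logarithms are natural, $x\wedge y$ is the minimum, and $\mathrm{TV}$ is total variation distance. We write $x\lesssim y$ or $y\gtrsim x$ if $x\le Cy$ for a constant $C$, and $x\asymp y$ if $x\lesssim y\lesssim x$. Constants are absolute unless stated otherwise. We abbreviate $f=f(k)$ and $R^*=R^*(k,m,n,f)$, and put
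$$b\triangleq\frac{k}{m\log k}+\frac{kf}{n\log k}.$$

### B. Comparison to Related Problems

For entropy, Valiant and Valiant [3] established the sample complexity $k/\log k$, and the minimax rate was found in [4], [5]. The rate for KL divergence is due to Bu, Zou, Liang and Veeravalli [1] and to Han, Jiao and Weissman [2].

The estimators in [1], [2], [4], [5] use part of the data to classify each symbol as rare or frequent. They then apply a polynomial approximation or a bias-corrected plug-in rule, respectively. In [1] this leads to four variance cases and a separate treatment of misclassification. The lower bound there invokes the entropy lower bound of [4], the duality between moment matching and best approximation, and an estimate of the best approximation error of the logarithm.

Estimators based on harmonic numbers [6], [7] need no classification, but their bias bounds lack the factor $1/\log k$. Our estimator is a correction of the one of Zhang and Grabchak [7], taken in the digamma form given in [8]. Related devices for reducing bias include the trigonometric bumps of [9] and the damped alternating series of [10]. Lyu and Huang [11] recently corrected a harmonic-type entropy estimator by Chebyshev extrapolation, in a streaming model.

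### C. Summary of Main Results

**Theorem 1.** *Let $k\ge3$ and $f(k)\ge\log^2k$. If $m\gtrsim\frac{k}{\log k}$ and $n\gtrsim\frac{kf(k)}{\log k}$, then*
$$R^*(k,m,n,f(k))\asymp\Big(\frac{k}{m\log k}+\frac{kf(k)}{n\log k}\Big)^2+\frac{\log^2f(k)}{m}+\frac{f(k)}{n}.$$
*The implied constants depend only on those in the two conditions on $m$ and $n$.*

This is [1, Theorem 3] without its further hypotheses $\log m\lesssim\log k$ and $\log^2n\lesssim k^{1-\epsilon}$. The corresponding result in [2] assumes $\log(\max\{m,n\})\lesssim\log k$.

**Remark 1.** The condition $k\ge3$ serves only to ensure $f\ge6/5$, and the proof also covers $k=2$ with $f\ge6/5$. Some such condition is needed, since $R^*=0$ when $f=1$.

Two constructions account for the simplification.

1. A single explicit function of a Poisson count with mean $\lambda$ estimates $\log\lambda$, up to an additive constant, with bias $O(1/(\lambda\log k))$ for *every* $\lambda>0$. The bias bound is just $\sin^2\le1$, and one application of the Poincaré inequality bounds the variance.
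2. A single explicit pair of laws with matching moments separates both $\log x$ and $x\log x$. The two summands of $b$ then follow from the same lower bound argument.

Several ingredients are borrowed. Poisson sampling, i.i.d. moment-matching priors and the comparison of Poisson mixtures follow [4], [5]. From [1] we take the ideas of randomizing one distribution at a time, and of absorbing an error proportional to $1/Q_i$ by the ratio constraint. Partial fraction weights, on the zeros of a Laguerre polynomial together with extra nodes, appear in the lower bound of [3]. The use of perfect squares with an extra node, and the estimate (7) below, come from Špalek's dual polynomial for OR [12], which extends ideas of Buhrman and Szegedy. Apart from textbook inequalities, everything we use is proved here.

## II. Minimax Quadratic Risk over $\mathcal M_{k,f(k)}$

### A. Poisson Sampling

In the Poisson model, the two sample sizes are independent Poisson variables with real means $m,n>0$. The counts $M_i\sim\mathrm{Poi}(mP_i)$ and $N_i\sim\mathrm{Poi}(nQ_i)$ are then all independent. Let $\widetilde R^*$ denote the minimax risk in this model.

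**Lemma 1.** $R^*(k,m,n,f)\le4\widetilde R^*(k,m/2,n/2,f)$.

*Proof.* For independent $m'\sim\mathrm{Poi}(m/2)$ and $n'\sim\mathrm{Poi}(n/2)$, Markov's inequality gives $\mathbb P(m'\le m,\,n'\le n)\ge1/4$. Draw $(m',n')$ conditionally on this event, and apply an estimator for the Poisson model to the first $m'$ and $n'$ samples. Conditioning multiplies its risk by at most $4$. By sufficiency and Jensen's inequality, its conditional expectation given $(M,N)$ is an estimator with no larger risk. ∎

### B. Minimax Lower Bound

**Proposition 1.** *If $k\ge3$ and $f\ge\log^2k$, then for all $m,n\ge1$,*
$$R^*\gtrsim(1\wedge b)^2+\frac{\log^2f}{m}+\Big(1\wedge\frac fn\Big).$$

*Outline of Proof.* The last two terms come from perturbing one mass of $P$ or of $Q$. For the first term, we fix one distribution and obtain the other by normalizing i.i.d. weights, drawn from either of the laws in Lemma 2 below. The weights lie in $[1,\log^2k]$, so the ratio constraint always holds. The samples do not reliably reveal which law was used, whereas the divergence does. The full proof, including that of Lemma 2, is in Appendix A.

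**Lemma 2.** *There are constants $c,C>0$ such that, for every integer $L\ge3$, there exist laws $\nu_0,\nu_1$ on $[1,L^2]$ with the following properties, where $\mathbb E_s$ refers to $V\sim\nu_s$:*

1. *$\mathbb E_0V^j=\mathbb E_1V^j$ for $j=0,\dots,L$;*
2. *the common mean $\alpha$ is at most $C$;*
3. *$|\mathbb E_0\phi(V)-\mathbb E_1\phi(V)|\ge c$ for both $\phi(x)=\log x$ and $\phi(x)=x\log x$.*

### C. Minimax Upper Bound via Optimal Estimator

Let $\tau=\frac14\log k$, and for $j\ge0$ define
$$a_j\triangleq\frac{2(-4\tau)^j\,j!}{(2j+2)!},\qquad h(j)\triangleq\sum_{l=1}^j\frac{1-a_l}{l}.$$
Note that $a_0=1$. The estimator is
$$\hat D_{\rm opt}\triangleq\sum_{i:M_i\ge1}\frac{M_i}{m}\Big(h(M_i-1)-h(N_i)+\log\frac nm\Big).\tag{1}$$

The choice of $a_j$ is explained by two identities. Let $X\sim\mathrm{Poi}(x)$. The power series of $\sin^2y=(1-\cos2y)/2$ shows that the mean of $a_X$ is a damped Fejér kernel:
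$$\kappa(x)\triangleq\mathbb E\,a_X=e^{-x}\,\frac{\sin^2\sqrt{\tau x}}{\tau x}\in\Big[0,\frac1{\tau x}\Big].\tag{2}$$
Differentiating $G(x)\triangleq\mathbb E\,h(X)$ term by term, and using $a_0=1$, gives
$$G'(x)=\mathbb E[h(X+1)-h(X)]=\mathbb E\,\frac{1-a_{X+1}}{X+1}=\frac{1-\kappa(x)}{x}.\tag{3}$$
Thus $G'$ is within $1/(\tau x^2)$ of the derivative of $\log x$ on the whole half-line.

**Proposition 2.** *In the Poisson model, for all $k\ge2$, $f\ge1$, $m,n>0$ and $(P,Q)\in\mathcal M_{k,f}$,*
$$\mathbb E\big[(\hat D_{\rm opt}-D(P\|Q))^2\big]\lesssim b^2+\frac{1+\log^2f}{m}+\frac fn.$$

*Proof.* See Appendix B. ∎

Under the hypotheses of Theorem 1, we have $f\ge\log^23>6/5$, so $1\lesssim\log^2f$. Proposition 2 and Lemma 1 therefore give the upper bound. We also have $f/n\le b\lesssim1$, so Proposition 1 gives the matching lower bound. This proves Theorem 1.

## III. Conclusion

We derived the minimax rate for KL divergence from one power series and one partial fraction expansion, with no upper limit on either sample size. The estimator (1) does not depend on $f(k)$. Unlike the estimator of [2], it does use $k$, through the single parameter $\tau$. We made no attempt to optimize constants.

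## Appendix A: Proof of Proposition 1

We use Le Cam's method [13] in the following form. Take two priors on $\mathcal M_{k,f}$, indexed by $s\in\{0,1\}$, and let $\mathbb P_s$ be the resulting law of the data. For any real numbers $\theta_0,\theta_1$,
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\frac12\quad\Longrightarrow\quad\sqrt{R^*}\ge\frac{|\theta_0-\theta_1|}{4}-\max_s\mathbb E_s|D(P\|Q)-\theta_s|.\tag{4}$$
Indeed, the measure $\mathbb P_0\wedge\mathbb P_1$ has mass at least $1/2$. Integrating $|\hat D-\theta_0|+|\hat D-\theta_1|\ge|\theta_0-\theta_1|$ against it shows that $\mathbb E_s|\hat D-\theta_s|\ge|\theta_0-\theta_1|/4$ for some $s$. On the other hand, an estimator with worst-case risk $R$ satisfies $\mathbb E_s|\hat D-\theta_s|\le\sqrt R+\mathbb E_s|D(P\|Q)-\theta_s|$.

### A. Bounds Using Le Cam's Two-Point Method

Let $P$ and $Q$ give masses $p$ and $q$ to the first symbol and be uniform on the others. Start from $(p,q)=(\frac12,\frac1{2f})$. For $0<\epsilon\le\frac1{20}$, either lower $p$ to $\frac{1-\epsilon}2$ or raise $q$ to $\frac{1+\epsilon}{2f}$. Since $f\ge6/5$, along both paths we have $1<0.95f\le p/q\le f$. Hence the pair stays in $\mathcal M_{k,f}$, and
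$$\frac{\partial D}{\partial p}=\log\frac{p(1-q)}{q(1-p)}\ge\frac{\log f}2,\qquad-\frac{\partial D}{\partial q}=\frac pq-\frac{1-p}{1-q}\ge\frac f{10}.$$

- Lowering $p$ changes $D$ by at least $\frac\epsilon4\log f$. The $\chi^2$ divergence of the new $P$ from the old one is $\epsilon^2$. Take $\epsilon=\frac1{20\sqrt m}$.
- Raising $q$ changes $D$ by at least $\frac\epsilon{20}$. The $\chi^2$ divergence of the new $Q$ from the old one is at most $\epsilon^2/f$. Take $\epsilon=\frac1{20}(1\wedge\sqrt{f/n})$.

KL divergence is at most $\chi^2$ divergence and is additive over samples, so in both cases the two laws of the data have KL divergence at most $1/400$. By Pinsker's inequality, (4) applies with point priors and with $\theta_0,\theta_1$ the two values of $D$. It yields
$$R^*\gtrsim\frac{\log^2f}{m}+\Big(1\wedge\frac fn\Big).\tag{5}$$

### B. Bounds Using Generalized Le Cam's Method

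It remains to show that $R^*\gtrsim(1\wedge b)^2$. For bounded $k$ this follows from (5), because then $(1\wedge b)^2\lesssim\frac1m+(1\wedge\frac fn)$. We may therefore assume that $k$ exceeds a large absolute constant.

Put $K=k-1$ and $L=\lfloor\log k\rfloor\ge3$. Under hypothesis $s$, let $V_1,\dots,V_K$ be i.i.d. with the law $\nu_s$ of Lemma 2. Then $1\le V_i\le L^2\le f$.

**Lemma 3.** *Let $r\ge1$ be an integer and $0<\beta\le\frac1{300rL}$. Draw $r$ samples from the distribution proportional to $(\beta V_1,\dots,\beta V_K,1)$. The laws of this sample under $s=0$ and $s=1$ are within total variation distance $1/2$.*

The proofs of Lemmas 2 and 3 follow the main argument.

#### 1) Proof of $R^*\gtrsim(1\wedge b)^2$

Let
$$P\propto\Big(\frac{\delta u_1}K,\dots,\frac{\delta u_K}K,1\Big),\qquad Q\propto\Big(\frac{\delta v_1}K,\dots,\frac{\delta v_K}K,1\Big),$$
with either of the following choices.

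| | $u_i$ | $v_i$ | $\delta$ | $\phi(x)$ |
|---|---|---|---|---|
| Case I | $V_i$ | $1$ | $1\wedge\frac{K}{300mL}$ | $x\log x$ |
| Case II | $1$ | $V_i/f$ | $1\wedge\frac{Kf}{300nL}$ | $\log x$ |

In both cases $v_i\le u_i\le fv_i$. The first inequality shows that the normalizing sum of $P$ is at least that of $Q$. The second then gives $(P,Q)\in\mathcal M_{k,f}$.

In each case one distribution is deterministic, and Lemma 3 applies to the other, with $(r,\beta)=(m,\delta/K)$ or $(n,\delta/(Kf))$. Hence $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le1/2$.

Direct substitution gives $D(P\|Q)=\Psi\big(\frac1K\sum_iV_i,\frac1K\sum_i\phi(V_i)\big)$, where in the two cases, respectively,
$$\Psi(x,y)=\frac{\delta y}{1+\delta x}+\log\frac{1+\delta}{1+\delta x},\qquad\Psi(x,y)=\frac{\delta(\log f-y)}{1+\delta}+\log\frac{1+\delta x/f}{1+\delta}.$$
Set $\theta_s=\Psi(\alpha,\mathbb E_s\phi(V))$. Since $\delta\le1\le\alpha\le C$, Lemma 2 gives $|\theta_0-\theta_1|\ge c\delta/(1+C)$.

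Both $V_i$ and $\phi(V_i)$ lie in $[0,L^3]$, so each of the two averages has standard deviation at most $L^3/\sqrt K$. On $[0,L^3]^2$, both partial derivatives of $\Psi$ are at most $2\delta L^3$ in absolute value. Thus $\mathbb E_s|D(P\|Q)-\theta_s|\le4\delta L^6/\sqrt K$, and for large $k$, (4) gives
$$\sqrt{R^*}\ge\delta\Big(\frac{c}{4(1+C)}-\frac{4L^6}{\sqrt K}\Big)\gtrsim\delta.$$
The larger of the two values of $\delta$ is $\gtrsim1\wedge b$. Together with (5), this proves Proposition 1. ∎

#### 2) Proof of Lemma 2

Let $S=\{1,4,9,\dots,L^2\}\cup\{2,3,5\}$, and expand in partial fractions:
$$\Phi(t)\triangleq\prod_{x\in S}\frac{x}{x+t}=\sum_{x\in S}\frac{w_x}{x+t},\qquad w_x=x\prod_{y\in S\setminus\{x\}}\frac{y}{y-x}.$$
As $t\to\infty$ we have $\Phi(t)=O(t^{-L-3})$. Comparing powers of $1/t$ gives $\sum_xw_xx^j=0$ for $0\le j\le L$. In particular, $t\Phi(t)=-\sum_x\frac{xw_x}{x+t}$.

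Integrate the expansions of $\Phi(t)$ and $t\Phi(t)$ over $(0,\infty)$. The contributions at infinity vanish, because $\sum_xw_x=\sum_xxw_x=0$. Since $\Phi(t)\ge\exp(-t\sum_{x\in S}1/x)\ge e^{-3t}$, we obtain
$$-\sum_xw_x\log x=\int_0^\infty\Phi(t)\,dt\ge\frac13,\qquad\sum_xw_x\,x\log x=\int_0^\infty t\Phi(t)\,dt\ge\frac19.\tag{6}$$

We next bound the weights. For $1\le j\le L$,
$$\prod_{i\in[L]\setminus\{j\}}\frac{i^2}{|i-j|(i+j)}=\frac{2\,(L!)^2}{(L-j)!\,(L+j)!}\le2,\tag{7}$$
and therefore
$$|w_{j^2}|\le\frac{60j^2}{|(j^2-2)(j^2-3)(j^2-5)|}\lesssim\frac1{j^4}.$$
For $x\in\{2,3,5\}$, the factors of $w_x$ with $y\le5$ do not depend on $L$, and the others have product at most $\prod_{i\ge3}(1-5/i^2)^{-1}<\infty$. Hence, for an absolute constant $C$,
$$1=\Phi(0)\le\sum_x|w_x|\le\sum_xx|w_x|\le C.$$

The positive and negative parts of $w$ thus have a common mass $Z\in[1/2,C/2]$. Divide them by $Z$ to obtain $\nu_0$ and $\nu_1$. Their moments agree up to order $L$, and their common mean is $\sum_xx|w_x|/(2Z)\le C$. By (6), the third property holds with $c=2/(9C)$. ∎

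#### 3) Proof of Lemma 3

Let $\eta=10r\beta\le\frac1{30L}$. Given the $V_i$, draw independent counts $T_i\sim\mathrm{Poi}(\eta V_i)$ for $i\le K$, and $T_k\sim\mathrm{Poi}(10r)$. List $T_i$ copies of each symbol $i$ in uniformly random order. Given the $V_i$ and its length, this list is an i.i.d. sample from the required distribution. By Chebyshev's inequality, it has fewer than $r$ entries with probability at most $\mathbb P(T_k<r)\le1/8$.

Keeping the first $r$ entries therefore simulates the sample to within total variation $1/8$, under either hypothesis. So the distance in question is at most $\frac14+Kd$, where $d$ is the total variation distance between the two laws of $T_1$.

Expand the exponential in $e^{-\eta V}(\eta V)^j/j!$. The terms of degree at most $L$ in $V$ have equal expectations under $\nu_0$ and $\nu_1$, so
$$2d\le\sum_{j+l>L}\frac{(\eta L^2)^{j+l}}{j!\,l!}=\sum_{t>L}\frac{(2\eta L^2)^t}{t!}\le\sum_{t>L}\Big(\frac e{15}\Big)^t\le\frac{5^{-L}}4.$$
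Here we used $t!\ge(L/e)^t$ for $t>L$. Since $K\le e^{L+1}$, it follows that $Kd\le\frac e8(e/5)^L\le\frac14$. ∎

## Appendix B: Proof of Proposition 2

Symbols with $P_i=0$ contribute neither to (1) nor to the divergence, and we omit them. For the others, $\mu_i=mP_i$ and $\lambda_i=nQ_i$ are positive.

### A. Bounds on the Variance

We first record some standard facts about $X\sim\mathrm{Poi}(\lambda)$. For integers $1\le r\le s$,
$$\mathbb E\frac1{(X+1)^s}\le\mathbb E\frac{r!}{(X+1)\cdots(X+r)}\le\frac{r!}{\lambda^r},\qquad\mathbb E\log^2\frac{X+1}\lambda\le\frac1\lambda.\tag{8}$$
The second bound follows from the first and the inequality $\log^2y\le y+1/y-2$.

We also use the Poisson Poincaré inequality (see [14]),
$$\mathrm{Var}\,g(X)\le\lambda\,\mathbb E\big[(g(X+1)-g(X))^2\big].\tag{9}$$
To prove it, let $\pi_j=\mathbb P(X=j)$. By the Cauchy–Schwarz inequality,
$$\mathrm{Var}\,g(X)=\sum_{i<j}\pi_i\pi_j(g(j)-g(i))^2\le\sum_l(g(l+1)-g(l))^2\sum_{i\le l<j}\pi_i\pi_j(j-i).$$
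By antisymmetry, the restriction $i\le l$ can be dropped from the inner sum, which then equals $\sum_{j>l}\pi_j(j-\lambda)=\lambda\pi_l$.

Let $A=e^\tau=k^{1/4}$. Since $(2j+1)!\ge4^j(j!)^2$,
$$|a_j|\le\frac{\tau^j}{(j+1)!}\le\frac A{j+1}.\tag{10}$$
As $\frac1{l+1}\le\log\frac{l+1}l\le\frac1l$, the increment $h(l)-h(l-1)$ is within $\frac{2A}{l(l+1)}$ of $\log\frac{l+1}l$. Summing over $l$ gives, for all $x,y\ge0$,
$$\Big|h(x)-h(y)-\log\frac{x+1}{y+1}\Big|\le\frac{2A}{x+1}+\frac{2A}{y+1}.\tag{11}$$

Now fix a symbol $i$, and drop the index from $M_i,N_i,\mu_i,\lambda_i$. Its contribution to (1) is $F/m$, where $F=M\big(h(M-1)-h(N)+\log\frac nm\big)$, read as $0$ if $M=0$. Increasing $M$ or $N$ by one changes $F$ by, respectively,
$$\Delta_1=h(M)-h(N)+\log\frac nm+1-a_M,\qquad\Delta_2=-M\,\frac{1-a_{N+1}}{N+1}.$$
Apply (9) to both terms of $\mathrm{Var}\,F=\mathbb E\,\mathrm{Var}(F|N)+\mathrm{Var}\,\mathbb E(F|N)$, followed by Jensen's inequality in the second. This gives
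$$\mathrm{Var}\,F\le\mu\,\mathbb E\Delta_1^2+\lambda\,\mathbb E\Delta_2^2.$$

By (10) and (11),
$$|\Delta_1|\le1+\Big|\log\frac{P_i}{Q_i}\Big|+\Big|\log\frac{M+1}\mu\Big|+\Big|\log\frac{N+1}\lambda\Big|+\frac{3A}{M+1}+\frac{2A}{N+1}.$$
Hence (8), with $r=1$, gives
$$\mu\,\mathbb E\Delta_1^2\lesssim\mu\Big(1+\log^2\frac{P_i}{Q_i}\Big)+A^2\Big(1+\frac\mu\lambda\Big).\tag{12}$$
By (10) and independence,
$$\lambda\,\mathbb E\Delta_2^2\le2\lambda(\mu^2+\mu)\,\mathbb E\Big[\frac1{(N+1)^2}+\frac{A^2}{(N+1)^4}\Big]\lesssim\frac{\mu^2}\lambda+A^2\Big(\frac{\mu^2}{\lambda^2}+\frac\mu\lambda\Big).\tag{13}$$
In the last step, (8) bounds the expectation both by $O(\lambda^{-2}+A^2\lambda^{-3})$, which we used against $\mu^2$, and by $O(A^2\lambda^{-2})$, which we used against $\mu$.

It remains to sum (12) and (13) over the symbols, whose counts are independent. The ratio constraint gives $\mu_i/\lambda_i\le mf/n$. It also gives $\sum_iP_i\log^2(P_i/Q_i)\le\log^2f+1$, because $P_i\log^2(P_i/Q_i)\le Q_i$ when $P_i\le Q_i$. Therefore
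$$\mathrm{Var}\,\hat D_{\rm opt}\lesssim\frac{1+\log^2f}m+\frac fn+A^2k\Big(\frac1m+\frac fn\Big)^2.\tag{14}$$
The last term equals $b^2(\log^2k)/\sqrt k\lesssim b^2$.

### B. Bounds on the Bias

Since $\mathbb E[M_ih(M_i-1)]=\mu_iG(\mu_i)$, identity (3) gives
$$\mathbb E\hat D_{\rm opt}=\sum_iP_i\Big(G(\mu_i)-G(\lambda_i)+\log\frac nm\Big)=D(P\|Q)-\sum_iP_i\int_{\lambda_i}^{\mu_i}\frac{\kappa(x)}x\,dx.$$
By (2),
$$\big|\mathbb E\hat D_{\rm opt}-D(P\|Q)\big|\le\frac1\tau\sum_iP_i\Big(\frac1{\mu_i}+\frac1{\lambda_i}\Big)\le\frac k\tau\Big(\frac1m+\frac fn\Big)=4b.$$
Together with (14), this proves Proposition 2. ∎
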